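# Constant and Logarithmic Regret for Online Nonsubmodular Minimization with Delayed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse estimation and batch Bayesian optimization lead to set costs $F-G$, where $F$ is $\alpha$-weakly DR-submodular and $G$ is $\beta$-weakly DR-supermodular. The best known $(\alpha,\beta)$-regret over $T$ rounds grows like $\sqrt T$ with full information and like $T^{2/3}$ with bandit feedback. In the same adversarial model, we give efficient algorithms whose regret is **independent of $T$** with full information whenever $\alpha\beta<1$, and **logarithmic in $T$** with bandit feedback whenever $\beta<1$. Delays of at most $d$ add a term linear in $d$, and all bounds are polynomial in the size of the ground set. We prove that both parameter conditions are necessary and that the dependence of the expected regret on $T$ and $d$ is optimal. If $F$ and $G$ can be evaluated separately, we obtain constant regret against the stronger benchmark $F/(\alpha\beta)-G$. No better benchmark of this form is attainable with polynomially many queries.

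## 1 Introduction

A system that repeatedly selects features, sensors or experiments must choose a subset of $[n]$ before it knows the cost. Often it learns only the cost of its own choice, and learns it late. Hazan and Kale (2012) gave efficient no-regret algorithms for submodular costs. Lin, Pacchiano, Yu and Jordan (2022) extended them to costs $f_t=F_t-G_t$, with $F_t$ weakly DR-submodular and $G_t$ weakly DR-supermodular. Their $(\alpha,\beta)$-regret compares the agent with $\sum_t(F_t(S)/\alpha-\beta G_t(S))$, the value guaranteed offline by El Halabi and Jegelka (2020).

Lin et al. proved bounds of $O(\sqrt{nT})$ with full information and $O(nT^{2/3})$ with bandit feedback. Under delays $d_t=o(t^\gamma)$ these become $O(\sqrt{nT^{1+\gamma}})$ and $O(nT^{(2+\gamma)/3})$. Yang, Wan and Zhang (2025) improved the dependence on the delays and kept both undelayed rates.

The $\sqrt T$ lower bound behind these results concerns $\alpha=\beta=1$. For other parameters the benchmark is different, but it leaves no evident room: costs have both signs, and the benchmark can be zero. This raises a question:

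**Must the $(\alpha,\beta)$-regret grow polynomially with the horizon when $(\alpha,\beta)\neq(1,1)$?**

We determine exactly when it must, for both kinds of feedback.

**Contribution.** The table gives the order of the expected regret for fixed $\alpha,\beta<1$. Here $d$ and $\bar d$ are the maximum and average delay, taken to be at least one. The backlog $\sigma\le 1+\min\{d,\sqrt{2\bar dT}\}$ is the largest number of outstanding observations.

| Setting | Best earlier bound | This paper | Lower bound |
|---|---|---|---|
| Full information | $\sqrt{nT}$ | $n^2$ | $1$ |
| Bandit | $nT^{2/3}$ | $n^6\log T$ | $\log T$ |
| Full information, delayed | $\sqrt{n\bar dT}$ | $n^2\sigma$ | $\sigma$ |
| Bandit, delayed | $n\min\{\bar d^{1/3}T^{2/3},\,T^{2/3}+\sqrt{dT}\}$ | $n^6\log T+n^{7/2}d$ | $\log T+\min\{d,T\}$ |

For $d_t=o(t^\gamma)$ with $0<\gamma<1$, both exponents $(1+\gamma)/2$ and $(2+\gamma)/3$ fall to $\gamma$. Each upper bound has a high-probability version. The full-information bounds extend to all $\alpha\beta<1$ and the bandit bounds to all $\beta<1$, with larger powers of $n$ when $\alpha=1$. In the remaining cases the regret is $\Omega(\sqrt T)$. With separate oracles for $F_t$ and $G_t$, we also multiply the (nonpositive) benchmark by $1/\beta$ and keep the regret constant.

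We do not claim that the powers of $n$ are optimal, and the earlier bounds remain better for short horizons. We give no new bandit upper bound for $\beta=1$.

**Notation.** We write $\chi_S$ for the indicator vector of $S$, $e_i=\chi_{\{i\}}$, $x(S)=\sum_{i\in S}x_i$ and $f(i\mid A)=f(A\cup\{i\})-f(A)$. Absolute values and positive parts $(\cdot)_+$ act entrywise. For $0\le\epsilon<1$, the function $\varphi_\epsilon(z)=z+\epsilon|z|$ is increasing, subadditive and positively homogeneous.

## 2 Related Work

Our closest predecessors are Lin et al. (2022) and Yang et al. (2025), which both rest on the chain inequality of El Halabi and Jegelka (2020). For submodular costs, Ito (2022) obtains logarithmic regret under a gap assumption. Bandit convex optimization (Bakhtiari et al., 2026) gives $\tilde O(n^{3/2}\sqrt T)$ regret when the Lovász extension is convex. We assume neither a gap nor convexity.

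It is known that a multiplicative margin can pay for second-order regret terms (Auer et al., 2002; Foster et al., 2016). Quinn and Aggarwal (2026) develop this principle for combinatorial bandits with nonnegative rewards. They obtain constant or logarithmic regret below the factor of a linearization, and in one application create the margin by fixing a bidder's reserve price. Their exploration is paid for by the reward it earns. With signed costs, exploration can lose a great deal while the benchmark is zero, so we charge it to marginal costs of the comparator's elements instead.

We also borrow several tools.

- Guessing an element of the comparator is partial enumeration (Sviridenko, 2004).
- Our multiplicative updates are versions of Prod (Cesa-Bianchi et al., 2007), used relative to a baseline as in Even-Dar et al. (2008) and Sani et al. (2014).
- Hybrid regularizers for delays appear in Zimmert and Seldin (2020) and van der Hoeven et al. (2023).
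- Our confidence bonus adapts ideas of Lee et al. (2020) and Zimmert and Lattimore (2022).
- For delays we use parallel copies (Joulani et al., 2013), blocking (Wan et al., 2024; Yang et al., 2025) and skipping (Thune et al., 2019).

The new ingredients are the margin inequality (Proposition 3.1), the linearization for separate oracles (Lemma B.1) and the estimator (4).

## 3 Preliminaries and Technical Background

### 3.1 Structured nonsubmodular costs

Fix $\alpha,\beta\in(0,1]$. A cost is a function $f=F-G$ on $2^{[n]}$, where $F$ and $G$ are nondecreasing, vanish at $\emptyset$, and satisfy $F([n])+G([n])\le L$. For all $A\subseteq B$ and $i\notin B$ we require
$$F(i\mid A)\ge\alpha F(i\mid B),\qquad G(i\mid B)\ge\beta G(i\mid A).$$
Put $h=F/\alpha-\beta G$. The algorithms and their proofs are written for $L=1$; in general, divide all observations by $L$. With $L=1$ we have $|f(A)|\le1$ and $|f(A)-f(B)|\le1$ for all $A,B$.

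### 3.2 Anchored chains

An *anchor* is a set $J\subseteq[n]$ with $|J|\le1$. Let $x\in[0,1]^n$ equal one on $J$. Sort the coordinates so that $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$, placing the anchor first and breaking other ties by index. The sets $A_k=\{\pi(1),\dots,\pi(k)\}$, $0\le k\le n$, form the *chain* of $x$. It contains $J$ and each level set $A(\tau)=\{i:x_i\ge\tau\}$ with $0<\tau\le1$. Define
$$g^F_{\pi(k)}=F(A_k)-F(A_{k-1}),\qquad g^G_{\pi(k)}=G(A_k)-G(A_{k-1}),\qquad g=g^F-g^G.$$
Then $g(A_k)=f(A_k)$. El Halabi and Jegelka show that $g(S)\le h(S)$ for all $S$. To sharpen this inequality, set
$$\rho=\min\Big\{\frac1{16n},\frac{1-\beta}3\Big\},\qquad \Delta=1-\alpha(1-\rho).\tag{1}$$
Note that $\Delta>0$ exactly when $\alpha\beta<1$. With $m(\tau)=|f(A(\tau))|+|f(J)|$, let
$$f^{\rm top}=\int_{1-\rho}^1f(A(\tau))\,d\tau,\qquad c=2\int_{1-\rho}^1m(\tau)\,\chi_{A(\tau)}\,d\tau.$$

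**Proposition 3.1.** *For every $S\supseteq J$ and $\theta\in[1/2,1]$,*
$$\theta g(S)-f^{\rm top}-\langle c,x-\chi_S\rangle\le\theta h(S)-\frac{\Delta}{2\alpha}F(J)-\frac{\|c\|_1}{16n}.$$

The proof, in Appendix A, has two cases. If a top level set lies inside $S$, the factors $\alpha$ and $\beta$ are not needed on that part of $S$, which leaves a margin. Otherwise the surcharge $c$ falls on an element outside $S$, and this supplies the margin.

### 3.3 Online nonsubmodular minimization

An adversary fixes costs $f_t=F_t-G_t$, $t\le T$, before play. After choosing $S^t$, the agent receives a value oracle for $f_t$ (*full information*) or the number $f_t(S^t)$ (*bandit feedback*). We also consider *separate oracles* for $F_t$ and $G_t$. These follow from full information whenever $F_t$ is a known regularizer, as in sparse learning.

Let $S_\star$ minimize $\sum_tf_t$, and let $H=\min_S\sum_th_t(S)\le0$. Define
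$$R_{\alpha,\beta}(T)=\sum_t\big(f_t(S^t)-h_t(S_\star)\big),\qquad R(T)=\sum_tf_t(S^t)-H,\qquad R^+(T)=\sum_tf_t(S^t)-\frac H\beta.$$
The first quantity is the regret of Lin et al., and $R_{\alpha,\beta}\le R\le R^+$. The benchmark in $R^+$ equals $\min_S\sum_t\big(F_t(S)/(\alpha\beta)-G_t(S)\big)$. We prove upper bounds for $R$ or $R^+$, and lower bounds for $R_{\alpha,\beta}$.

## 4 Online Approximation Algorithms

This section treats undelayed feedback. The proofs are in Appendices B and C.

### 4.1 Full information setting

We run one learner for each anchor. Its update direction $v$ has two variants.

- **Variant I (oracle for $f_t$).** Take $\rho,\Delta$ from (1). Set $v_i=g_i+c_i$ if $x_i<1$, and $v_i=(g_i+c_i)_+$ if $x_i=1$.
- **Variant II (separate oracles).** Take $\rho=0$, $c=0$ and $\Delta=1-\alpha\beta$. Set $v_i=g_i$ if $x_i<1$, and $v_i=g_i^F$ if $x_i=1$.

The update gives positive directions slightly more weight than negative ones. An element outside the comparator then contributes only constant regret. The elements inside contribute a small multiple of their marginal costs, which the margin $F(J)$ covers.

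**Algorithm 1: Anchored multiplicative descent.** For each of the $n+1$ anchors $J$, initialize $q_J=1/(n+1)$ and $\omega_i^J=2$ for $i\notin J$. In round $t$:

1. For each $J$, set $x^J=1$ on $J$ and $x^J_i=\min\{1,\omega^J_i\}$ elsewhere. Let $A^J(\cdot)$ be the level sets of $x^J$.
2. Draw $\tau_t$ uniformly from $(0,1-\rho]$. Independently draw $J_t$ with probability proportional to $q_J$. Play $S^t=A^{J_t}(\tau_t)$.
3. For each $J$, compute $v^J$ from $x^J$ and the round-$t$ cost. For $i\notin J$, update $\omega_i^J\leftarrow\omega_i^J-\eta\,x_i^J\varphi_{6\eta}(v_i^J)$.
4. Put $y_{t,J}=(1-\rho)\big(f_t(A^J(\tau_t))-f_t(A^\emptyset(\tau_t))\big)$ and update $q_J\leftarrow q_J(1-\eta y_{t,J}-\eta^2y_{t,J}^2)$.

A round takes $O(n^2)$ queries and $O(n^2\log n)$ operations.

**Theorem 4.1.** *Let $\alpha\beta<1$ and $0<\eta\le\Delta/(400n)$. For every $T$ and $\delta\in(0,1)$, Variant I satisfies, with probability at least $1-\delta$,*
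$$R(T)\le\frac{3L}{\eta}\Big(n+\log\frac{2(n+1)}\delta\Big).$$
*Variant II satisfies the same bound for $R^+(T)$. With the largest admissible $\eta$, the respective expected regret is $O(Ln^2/\Delta)$.*

**Remark 4.2.** For fixed parameters, Variant I has regret $O(Ln^2)$ if $\alpha<1$, and $O(Ln^3)$ if $\alpha=1$ and $\beta<1$. Variant II also has an offline consequence. Repeat one cost and return the best set played. In polynomial time this gives expected cost at most $\min_S\{F(S)/(\alpha\beta)-G(S)\}+\varepsilon$, which improves the guarantee of El Halabi and Jegelka by a factor $1/\beta$. Their hardness theorem assumes an oracle for $f$ alone.

### 4.2 Bandit feedback setting

Now let $\beta<1$, with $\rho,\Delta$ as in (1). The algorithm has a block length $N\ge1$, a confidence parameter $\Lambda\ge0$ and an exploration rate
$$0<\mu\le\min\Big\{\frac\rho{3n},\frac\Delta{8n^2}\Big\}.\tag{2}$$
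The exploration rate does not decrease with $T$. Set
$$\theta=1-2n\mu,\quad\kappa=\frac\mu8,\quad M=\frac4\mu,\quad W_0=\frac{16M(1+\Lambda)}\kappa,\quad W_1=\frac{48N}\kappa,\quad\Gamma=\frac{2M\Lambda}\kappa.$$
We store all nonempty anchors in one matrix, chosen from
$$\mathcal K=\Big\{X\in\mathbb R^{n\times n}:\ \tfrac1{nT}\le X_{ji}\le X_{jj}\text{ for all }i,j,\quad\textstyle\sum_jX_{jj}\le1\Big\}.$$
Let $D_\Psi$ be the Bregman divergence of $\Psi(X)=\sum_a\psi(X_a)$, where $a$ ranges over the entries and $\psi(y)=-W_0\log y-2W_1\sqrt y$.

Row $j$ defines the vector $x=X_{j\cdot}/X_{jj}$ with anchor $\{j\}$. We suppress $j$ in the following notation. Write $x_{(k)}=x_{\pi(k)}$, $x_{(n+1)}=0$ and $e_{\pi(n+1)}=0$. For $k\in[n]$, let $\lambda_k=x_{(k)}-x_{(k+1)}$, and let $\nu_k$ be the length of $[x_{(k+1)},x_{(k)}]\cap[1-\rho,1]$. Define
$$p_k=\frac{\lambda_k-\nu_k+\mu x_{(k)}}\theta,\qquad\zeta_k=2\nu_k\big(\chi_{A_k}-x(A_k)e_j\big).\tag{3}$$
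Then $p_k\ge\mu x_{(k)}>0$ and $\sum_kp_k\le(1-\rho+n\mu)/\theta\le1$. For an observed value $s$, define
$$\begin{aligned}V_k(s)={}&s\big(e_{\pi(k)}-e_{\pi(k+1)}-\nu_ke_j\big)\\&+2\mu|s|\big((n+1-k)e_{\pi(k)}-(n-k)e_{\pi(k+1)}\big)\\&+|s|\Big(\zeta_k+\mathbf 1(k=1)\sum_l\zeta_l\Big).\end{aligned}\tag{4}$$
The first and third lines estimate the terms of Proposition 3.1. The second pays for exploration and variance. Its mean involves only differences of $|f|$ along the chain, so the comparator is charged only for its own marginals.

**Algorithm 2: Anchored bandit mirror descent.** Set every entry of $X^1$ to $1/n$. Divide the rounds into blocks of length $N$, the last possibly shorter. In block $b$:

1. In each round $t$, independently draw a pair $(j,k)$ with probability $X^b_{jj}p_k$, and play the set $A_k$ of row $j$. Let $\hat V^t$ have row $j$ equal to $V_k(f_t(S^t))/(X^b_{jj}p_k)$ and all other rows zero. With the remaining probability, play $\emptyset$ and set $\hat V^t=0$.
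2. Let $\underline X^b_a=\min_{b'\le b}X_a^{b'}$ and $B^b_a=\Gamma(1/\underline X^b_a-1/\underline X^{b-1}_a)$, with $1/\underline X^0_a=0$.
3. Set $\ell^b=\sum_{t\in\text{block }b}(\hat V^t-\kappa|\hat V^t|)-B^b$ and
$$X^{b+1}=\operatorname*{argmin}_{X\in\mathcal K}\big\{\langle\ell^b,X\rangle+D_\Psi(X,X^b)\big\}.$$

Step 3 is a convex program with $n^2$ variables and $O(n^2)$ linear constraints. As is usual for mirror descent, we take it to be solved exactly.

**Theorem 4.3.** *Let $\beta<1$ and $T\ge2$, and let $\mu$ satisfy (2). There is a universal constant $C$ such that Algorithm 2 satisfies*
$$R(T)\le CL\Big(\frac{n^2(1+\Lambda)\log T}{\mu^2}+\frac{n^{3/2}N}\mu\Big)$$
*in expectation if $\Lambda=0$, and with probability at least $1-\delta$ if $\Lambda=\log(2n^2T/\delta)$.*

**Remark 4.4.** Take $N=1$ and the largest admissible $\mu$. For fixed $\alpha,\beta<1$ the expected regret is $O(Ln^6\log T)$. For $\alpha=1$ and fixed $\beta<1$ it is $O(Ln^8\log T)$.

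The values of $\alpha$ and $\beta$ need not be known if $\beta\le1-3/(16n)$. In that range $\rho=1/(16n)\le\Delta$, so $\mu=\rho/(8n^2)$ is admissible, as is $\eta=\rho/(400n)$ in Variant I.

## 5 Online Delayed Approximation Algorithms

### 5.1 The general framework

The adversary also fixes integer delays $d_t\ge0$ before play. Feedback from round $t$ arrives at the end of round $t+d_t$. Define the backlog
$$\sigma=\max_{t\le T}\big|\{s\le t:s+d_s\ge t\}\big|.$$
It satisfies $1\le\sigma\le1+\max_td_t$ and $\sigma(\sigma-1)/2\le\sum_td_t$. The proofs for this section are in Appendix D.

### 5.2 Full information setting

We use independent copies of Algorithm 1. Each round is assigned to the lowest-numbered copy that is not waiting for feedback. A new copy is opened if all are waiting.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, and with no knowledge of the delays, this procedure has regret $O\big(\frac L\eta(n\sigma+\log\frac1\delta)\big)$ with probability at least $1-\delta$. Its expected regret is $O(Ln\sigma/\eta)$. Here regret means $R$ for Variant I and $R^+$ for Variant II.*

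### 5.3 Bandit feedback setting

Choose an integer $d\ge0$. Two copies of Algorithm 2 with $N=d+1$ play alternate blocks. An observation delayed by more than $d$ is replaced by zero.

**Theorem 5.2.** *Under the assumptions of Theorem 4.3, this procedure satisfies*
$$R(T)\le2CL\Big(\frac{n^2(1+\Lambda)\log T}{\mu^2}+\frac{n^{3/2}(d+1)}\mu\Big)+L\,\big|\{t:d_t>d\}\big|$$
*in expectation if $\Lambda=0$, and with probability at least $1-\delta$ if $\Lambda=\log(4n^2T/\delta)$.*

**Remark 5.3.** Regard $n,L,\alpha,\beta$ as fixed. If $d_t=o(t^\gamma)$ with $0<\gamma<1$, the choice $d=\lceil T^\gamma\rceil$ gives expected regret $O(T^\gamma)$. If $\sum_td_t\le D$, the choice $d=\lceil\sqrt D\rceil$ gives $O(\sqrt D+\log T)$.

## 6 Lower Bounds

The first result holds for all learners, efficient or not. Both results are proved in Appendix E.

**Theorem 6.1.** *Fix $\alpha,\beta\in(0,1]$. For every learner, the worst-case value of $\mathbb E R_{\alpha,\beta}(T)$ is:*

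1. *at least $\beta L\sigma/2$ for every delay sequence, in each feedback model;*
2. *$\Omega(L\log T)$ with bandit feedback, with a constant depending only on $\alpha,\beta$;*
3. *at least $L\sqrt T/64$ with bandit feedback, if $\beta=1$ and $n\ge2$;*
4. *$\Omega(L\sqrt T)$ in each feedback model, if $\alpha=\beta=1$.*

Part 4 is classical. For fixed $n,L,\alpha,\beta$, the minimax expected regret is therefore $\Theta(\sigma)$ with full information when $\alpha\beta<1$. With bandit feedback, $\beta<1$ and a constant delay $d<T$, it is $\Theta(d+\log T)$.

**Theorem 6.2.** *Fix $a,b\ge0$ and $\varepsilon_0>0$. Suppose a learner with separate oracles makes $\operatorname{poly}(n,T)$ queries, and for all instances and all $S$ guarantees*
$$\mathbb E\sum_tf_t(S^t)\le\sum_t\big(aF_t(S)-bG_t(S)\big)+L\operatorname{poly}(n)\,T^{1-\varepsilon_0}.$$
*Then $b\le1$ and $a\ge b/(\alpha\beta)$. Consequently $\min_S\sum_t(aF_t(S)-bG_t(S))\ge H/\beta$ on every instance.*

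## 7 Concluding Remarks

Polynomial growth of the $(\alpha,\beta)$-regret is forced only at $\alpha=\beta=1$ with full information, and only at $\beta=1$ with bandit feedback. Elsewhere the optimal rates are constant and logarithmic, respectively, plus a term linear in the delay. We leave open the optimal dependence on $n$ and the exact bandit rate for $\alpha<\beta=1$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.
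- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
- E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.
- S. Ito. Revisiting online submodular minimization: Gap-dependent regret bounds, best of both worlds and adversarial robustness. *ICML*, 2022.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- T. Lin, A. Pacchiano, Y. Yu and M. I. Jordan. Online nonsubmodular minimization with delayed costs: From full information to bandit feedback. arXiv:2205.07217, 2022.
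- C. J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
- T. Thune, N. Cesa-Bianchi and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
- D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg and N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023.
- Y. Wan, C. Yao, M. Song and L. Zhang. Improved regret for bandit convex optimization with delayed feedback. *NeurIPS*, 2024.
- S. Yang, Y. Wan and L. Zhang. Online nonsubmodular optimization with delayed feedback in the bandit setting. arXiv:2508.00523, 2025.
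- J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Proof of Proposition 3.1

We begin with the telescoping argument of El Halabi and Jegelka. For $i=\pi(k)\in S$, the weak DR conditions give
$$g_i^F\le\tfrac1\alpha\big(F(S\cap A_k)-F(S\cap A_{k-1})\big),\qquad g_i^G\ge\beta\big(G(S\cap A_k)-G(S\cap A_{k-1})\big).$$
Hence every chain member $A$ satisfies
$$g^F(S\setminus A)\le\tfrac1\alpha\big(F(S)-F(S\cap A)\big),\qquad g^G(S\setminus A)\ge\beta\big(G(S)-G(S\cap A)\big).\tag{5}$$
We also record that
$$(g_i)_+\le g_i^F\le F(\{i\})/\alpha.\tag{6}$$
Let $P$ be the largest chain member contained in $S$, so that $J\subseteq P$. Since $g(P)=f(P)$, (5) gives
$$g(S)\le h(S)-(1/\alpha-1)F(P)-(1-\beta)G(P).$$
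As $\theta\ge1/2$, it follows that
$$\theta g(S)\le\theta h(S)-\tfrac12(1/\alpha-1)F(J)-\tfrac12(1-\beta)G(P).\tag{7}$$

Fix $\tau\in(1-\rho,1]$, and write $A=A(\tau)$ and $m=m(\tau)$. We claim that
$$-f(A)-2m\langle\chi_A,x-\chi_S\rangle+\tfrac12F(J)+\tfrac18m\le\tfrac32G(P).\tag{8}$$
We have $\langle\chi_A,x-\chi_S\rangle\ge|A\setminus S|-n\rho$ and $n\rho\le1/16$. The left side of (8) is thus at most
$$-f(A)+\tfrac12F(J)+\tfrac14m-2m|A\setminus S|.$$

- If $A\subseteq S$, then $J\subseteq A\subseteq P$ and $m\le2F(A)+2G(A)$. The expression is at most $\frac32G(A)\le\frac32G(P)$.
- If $A\not\subseteq S$, use $F(J)\le|f(J)|+G(J)$. The expression is at most $m+\frac12G(J)+\frac14m-2m\le\frac12G(P)$.

This proves (8). Integrating it and using $\|c\|_1\le2n\int_{1-\rho}^1m(\tau)\,d\tau$, we obtain
$$-f^{\rm top}-\langle c,x-\chi_S\rangle\le\tfrac32\rho\,G(P)-\tfrac\rho2F(J)-\frac{\|c\|_1}{16n}.$$
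Add this to (7). The result follows from $3\rho\le1-\beta$ and $1/\alpha-1+\rho=\Delta/\alpha$. ∎

## B Regret Analysis for Algorithm 1

Here and in Appendix C we use
$$e^z\le1+z+z^2,\qquad\log(1+z)\ge z-z^2\qquad(|z|\le1/2).\tag{9}$$

### B.1 Technical lemmas

Let $u=1$ in Variant I and $u=1/\beta$ in Variant II. We have $\|g^F\|_1+\|g^G\|_1\le1$ and $\|c\|_1\le4n\rho\le1/4$. With (6), both variants therefore satisfy
$$\|v\|_1\le\tfrac54,\qquad(v_i)_+\le F(\{i\})/\alpha+c_i,\qquad v_i\ge0\text{ if }x_i=1.\tag{10}$$

**Lemma B.1.** *For $\tau\in(0,1-\rho]$, let $\xi=(1-\rho)\chi_{A(\tau)}+(x-(1-\rho)\mathbf 1)_+\in[0,1]^n$. If $\tau$ is uniform, then $\mathbb E\xi=x$. For each such $\tau$ and each $S\supseteq J$,*
$$(1-\rho)f(A(\tau))-uh(S)\le\sum_{i\notin J}v_i\big(\xi_i-u\chi_S(i)\big)-u\Big(\frac\Delta{2\alpha}F(J)+\frac{\|c\|_1}{16n}\Big).$$

*Proof.* The mean of $\xi_i$ is $\min\{x_i,1-\rho\}+(x_i-1+\rho)_+=x_i$.

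*Variant I.* The second summand of $\xi$ equals $\int_{1-\rho}^1\chi_{A(\tau')}\,d\tau'$, so $\langle g,\xi\rangle=(1-\rho)f(A(\tau))+f^{\rm top}$. Also $\xi_i=x_i$ whenever $x_i\ge1-\rho$, and in particular on the support of $c$. Hence
$$(1-\rho)f(A(\tau))=\langle g+c,\xi-\chi_S\rangle+g(S)-f^{\rm top}-\langle c,x-\chi_S\rangle.$$
Apply Proposition 3.1 with $\theta=1$. The anchor contributes zero to the first inner product. At any other coordinate with $x_i=1$ we have $\xi_i-\chi_S(i)\ge0$, so replacing $g_i+c_i$ by its positive part preserves the inequality.

*Variant II.* Let $Q=A(1)$, so that $J\subseteq Q\subseteq A(\tau)$. Then
$$\sum_{i\notin J}v_i\xi_i=f(A(\tau))-F(J)+G(Q).$$
By (5) and the monotonicity of $G$,
$$v(S\setminus J)=g^F(S\setminus J)-g^G(S\setminus Q)\le h(S)-F(J)/\alpha+\beta G(Q).$$
Subtract $1/\beta$ times the second display from the first. The terms $G(Q)$ cancel, leaving
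$$\sum_{i\notin J}v_i\big(\xi_i-u\chi_S(i)\big)\ge f(A(\tau))-uh(S)+\Big(\frac1{\alpha\beta}-1\Big)F(J).$$
The last coefficient is $u\Delta/\alpha$. ∎

**Lemma B.2.** *Let $\eta\le1/400$, $\omega_1=2$, $x_t=\min\{1,\omega_t\}$ and $\omega_{t+1}=\omega_t-\eta x_t\varphi_{6\eta}(v_t)$. Suppose the scalars $v_t$ satisfy $|v_t|\le5/4$, and $v_t\ge0$ whenever $x_t=1$. Then $0<\omega_t\le2$, and*
$$\sum_tx_t\varphi_{6\eta}(v_t)\le\frac2\eta,\qquad\sum_t\varphi_{3\eta}(-v_t)\le24\eta\sum_t(v_t)_+.$$

*Proof.* The number $z_t=\eta\varphi_{6\eta}(v_t)$ has the sign of $v_t$. It satisfies $|z_t|\le1/2$ and $z_t^2\le2\eta^2|v_t|$. If $z_t<0$, then $\omega_t=x_t<1$ and $\omega_{t+1}=\omega_t(1-z_t)\le2$. Otherwise $\omega_t(1-z_t)\le\omega_{t+1}\le\omega_t$. By induction $0<\omega_t\le2$, and the first inequality follows by telescoping.

By (9),
$$0\ge\log\frac{\omega_{T+1}}{\omega_1}\ge-\sum_t(z_t+z_t^2)\ge-\eta\sum_t\big(v_t+8\eta|v_t|\big).$$
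With $s_\pm=\sum_t(\pm v_t)_+$, this says $(1-8\eta)s_-\le(1+8\eta)s_+$. Thus
$$\sum_t\varphi_{3\eta}(-v_t)=(1+3\eta)s_--(1-3\eta)s_+\le\frac{22\eta}{1-8\eta}s_+\le24\eta s_+.\qquad∎$$

### B.2 Proof of Theorem 4.1

Let $S$ attain $H$, and put $\Phi_J=\sum_tF_t(J)$. Choose an anchor $J^*\subseteq S$ maximizing $\Phi_J$. Define
$$r_{t,J}=(1-\rho)f_t(A^J(\tau_t))-uh_t(S),\qquad\Lambda_0=\log\frac{2(n+1)}\delta.$$

*Bounding each anchor.* The iterates $x^J$ and directions $v^J$ are deterministic. Fix $J$, and let $Y_t=\sum_{i\notin J}\xi_{t,i}\varphi_{3\eta}(v_{t,i})$, with $\xi_t$ as in Lemma B.1. These variables are independent. By (10), $|Y_t|\le2$ and $Y_t^2\le3\sum_{i\notin J}\xi_{t,i}|v_{t,i}|$. So (9) and Lemma B.2 give
$$\mathbb E\exp\Big(\eta\sum_tY_t\Big)\le\exp\Big(\eta\sum_t\sum_{i\notin J}x_{t,i}\varphi_{6\eta}(v_{t,i})\Big)\le e^{2n}.$$
With probability at least $1-\delta/2$, therefore, $\sum_tY_t\le(2n+\Lambda_0)/\eta$ for all anchors.

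For $J\subseteq S$, apply $\varphi_{3\eta}$ to both sides of Lemma B.1:
$$\varphi_{3\eta}(r_{t,J})\le Y_t+u\sum_{i\in S\setminus J}\varphi_{3\eta}(-v_{t,i})-(1-3\eta)u\Big(\frac\Delta{2\alpha}F_t(J)+\frac{\|c_t\|_1}{16n}\Big).$$
By Lemma B.2 and (10), the middle term sums over $t$ to at most $24\eta u\big(n\Phi_{J^*}/\alpha+\sum_t\|c_t\|_1\big)$. The terms in $c_t$ have nonpositive total, since $24\eta\le(1-3\eta)/(16n)$. Averaging over $J=\emptyset$ and $J=J^*$ gives
$$\begin{aligned}\frac12\sum_t\big(\varphi_{3\eta}(r_{t,\emptyset})+\varphi_{3\eta}(r_{t,J^*})\big)&\le\frac{2n+\Lambda_0}\eta+\frac{u\Phi_{J^*}}\alpha\Big(24\eta n-\frac{(1-3\eta)\Delta}4\Big)\\&\le\frac{2n+\Lambda_0}\eta.\end{aligned}\tag{11}$$

*Choosing the anchor.* Condition on the past and on $\tau_t$. Let $\bar y$ be the mean of $\eta y_{t,J}+\eta^2y_{t,J}^2$ under the normalized weights. The total weight is multiplied by $1-\bar y$. Since $|y_{t,J}|\le1$, (9) gives $\mathbb Ee^{\eta y_{t,J_t}}\le1+\bar y$. Thus
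$$\exp\Big(\eta\sum_{s\le t}y_{s,J_s}\Big)\sum_Jq_J^{t+1}$$
is a nonnegative supermartingale starting at one. Also, (9) gives $q_J^{T+1}\ge\frac1{n+1}\exp\big(-\eta\sum_t\varphi_{3\eta}(y_{t,J})\big)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_ty_{t,J_t}\le\sum_t\varphi_{3\eta}(y_{t,J})+\Lambda_0/\eta\qquad\text{for all }J.$$

Substitute $y_{t,J}=r_{t,J}-r_{t,\emptyset}$, average over $J=\emptyset$ and $J=J^*$, and use $|y_{t,J^*}|\le|r_{t,J^*}|+|r_{t,\emptyset}|$. This bounds $\sum_tr_{t,J_t}$ by the left side of (11) plus $\Lambda_0/\eta$. Hence
$$(1-\rho)\sum_tf_t(S^t)\le uH+2(n+\Lambda_0)/\eta.$$
Divide by $1-\rho\in[15/16,1]$ and use $H\le0$. The expectation bound follows by integrating the tail. ∎

## C Regret Analysis for Algorithm 2

### C.1 Technical lemmas

**Lemma C.1.** *Fix a round with matrix $X$ and cost $f$. Let $\bar V=\mathbb E\hat V$, where expectations are over that round's draw. Then:*

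1. $\langle\hat V,X\rangle\ge\theta f(S^t)+2\kappa\langle|\hat V|,X\rangle$;
2. *$X_a|\hat V_a|\le M$ and $\mathbb E|\hat V_a|\le3$ for every entry $a$;*
3. *for every $S$ and $j\in S$,*
$$\sum_{i\in S}\bar V_{ji}\le\theta h(S)+\frac\Delta{2\alpha}\Big(\frac1n\sum_{i\in S}F(\{i\})-F(\{j\})\Big).$$

*Proof.* The inner products of the three lines of (4) with $x$ are, in order,
$$s(\theta p_k-\mu x_{(k)}),\qquad2\mu|s|\big(x_{(k)}+(n-k)\lambda_k\big),\qquad0.$$
Hence $\langle V_k(s),x\rangle\ge\theta p_ks+\mu x_{(k)}|s|$.

Next, $\sum_l\|\zeta_l\|_1\le4n\rho\le1/4$. The third line of (4) thus has $\ell_1$-norm at most $|s|/2$, and it vanishes unless $x_{(k)}\ge15/16$. Since $\nu_k\le x_{(k)}$ and $n\mu\le1/48$,
$$\langle|V_k(s)|,x\rangle\le\big(3+4n\mu+\tfrac8{15}\big)x_{(k)}|s|\le4x_{(k)}|s|.$$
Dividing these two bounds by $p_k\ge\mu x_{(k)}$ proves part 1 and the first claim of part 2. Both are trivial when $\emptyset$ is played. Moreover,
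$$\mathbb E|\hat V_{ji}|=\sum_k|V_k(f(A_k))_i|\le2+\rho+4n\mu+\tfrac12\le3.$$

Row $j$ of $\bar V$ is $\sum_kV_k(f(A_k))$. The three lines of (4) contribute as follows.

- The first sums to $g-f^{\rm top}e_j$.
- The second contributes $2\mu(n+1-k)\big(|f(A_k)|-|f(A_{k-1})|\big)\le2n\mu|g_{\pi(k)}|$ to coordinate $\pi(k)$.
- The third sums to $c-\langle c,x\rangle e_j$, because the anchor is $A_1$.

Since $g_i+2n\mu|g_i|=\theta g_i+4n\mu(g_i)_+$, we obtain
$$\sum_{i\in S}\bar V_{ji}\le\theta g(S)-f^{\rm top}-\langle c,x-\chi_S\rangle+4n\mu\sum_{i\in S}(g_i)_+.$$
Part 3 follows from Proposition 3.1, (6) and $4n\mu\le\Delta/(2n)$. ∎

**Lemma C.2.** *For $x,y\in(0,1]$ and $Z\in\mathbb R$, let $w=W_0+W_1\sqrt x$ and $\mathcal S=Z(1-y/x)-D_\psi(y,x)$. Then $\mathcal S\le|Z|/x$. If $|Z|\le w/2$, then also $\mathcal S\le2Z^2/w$.*

*Proof.* The first claim holds because $D_\psi\ge0$ and $|x-y|\le1$. With $r=\sqrt{y/x}$,
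$$D_\psi(y,x)=W_0(r^2-1-2\log r)+W_1\sqrt x\,(r-1)^2\ge w(r-1)^2,$$
since $\log r\le r-1$. For $Z>-w$, the maximum of $Z(1-r^2)-w(r-1)^2$ over $r$ is $Z^2/(w+Z)$. ∎

We use two Chernoff bounds. If $Y$ is a sum of independent variables in $[0,M]$ and $\mathbb EY=Q$, then
$$\mathbb P(Y\ge y)\le(eQ/y)^{y/M}\ \text{ for }y>Q,\qquad\mathbb P(Y>2Q+M\Lambda)\le e^{-\Lambda}.\tag{12}$$
Both follow from $\mathbb Ee^{sY/M}\le\exp((e^s-1)Q/M)$.

### C.2 Proof of Theorem 4.3

*The comparator.* Let $S$ attain $H$. If $S=\emptyset$, set $U^0=0$. Otherwise choose $j\in S$ maximizing $\sum_tF_t(\{j\})$, and let $U^0$ have row $j$ equal to $\chi_S$ and all other rows zero. Lemma C.1(3) gives $\sum_t\langle\bar V^t,U^0\rangle\le\theta H$ on every sample path.

The matrix $U=(1-1/T)U^0+X^1/T$ lies in $\mathcal K$. The entries of each of $U^0$, $X^1$ and $U$ sum to at most $n$, and $|\bar V_a^t|\le3$. Therefore
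$$\sum_t\langle\bar V^t,U\rangle\le\theta H+6n.\tag{13}$$
Using $X^1_a=1/n$ and $U_a\ge1/(nT)$, we also have
$$\begin{aligned}D_\Psi(U,X^1)&=\sum_a\Big(W_0\big(nU_a-1-\log(nU_a)\big)+W_1\sqrt n\big(\sqrt{U_a}-n^{-1/2}\big)^2\Big)\\&\le n^2W_0\log T+2n^{3/2}W_1.\end{aligned}\tag{14}$$

*The basic inequality.* For block $b$ and entry $a$, write
$$x=X^b_a,\qquad Y_{b,a}=x\sum_{t\in\text{block }b}|\hat V^t_a|,\qquad K_{b,a}=xB^b_a,\qquad Z_{b,a}=x\ell^b_a.$$
Then $|Z_{b,a}|\le(1+\kappa)Y_{b,a}+K_{b,a}$. Let $\mathcal S_{b,a}$ and $w$ be as in Lemma C.2, with $y=X_a^{b+1}$ and $Z=Z_{b,a}$. The optimality condition in step 3 gives
$$\langle\ell^b,X^b-U\rangle\le D_\Psi(U,X^b)-D_\Psi(U,X^{b+1})+\sum_a\mathcal S_{b,a}.$$
Lemma C.1(1) gives
$$\langle\ell^b,X^b\rangle\ge\theta\sum_{t\in\text{block }b}f_t(S^t)+\sum_a(\kappa Y_{b,a}-K_{b,a}).$$
Combining these and summing over blocks,
$$\theta\sum_tf_t(S^t)\le D_\Psi(U,X^1)+\underbrace{\sum_b\langle\ell^b,U\rangle}_{\mathbf I}+\underbrace{\sum_{b,a}\big(\mathcal S_{b,a}-\kappa Y_{b,a}+K_{b,a}\big)}_{\mathbf{II}}.\tag{15}$$

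We now drop the indices $b,a$ where possible. Given the earlier blocks, $Y$ is a sum of independent variables $Y_t\in[0,M]$, and $Q=\mathbb EY\le3Nx$. Note that
$$\kappa w=16M(1+\Lambda)+48N\sqrt x.\tag{16}$$

*The bound in expectation.* Here $\Lambda=0$, so $B^b=0$ and $K=0$. By (13) and $U\ge0$, we have $\mathbb E\,\mathbf I\le\theta H+6n$.

Since $|Z|\le2Y$, Lemma C.2 gives
$$\mathcal S\le\frac{8Y^2}w+\frac{2Y}x\mathbf 1(Y>w/4).$$
Condition on the earlier blocks. We have $\mathbb EY^2\le Q(M+3Nx)$, so by (16) the first term has mean at most $\kappa Q/2$.

For the second term, (16) gives $w/8\ge2M$ and $8eQ/w\le\frac e2\kappa\sqrt x<1$. By (12), $\mathbb P(Y\ge w/8)\le2\kappa^2x$. The event $Y>w/4$ implies $Y-Y_t\ge w/8$, and $Y-Y_t$ is independent of $Y_t$. Thus
$$\mathbb E\big[Y\mathbf 1(Y>w/4)\big]\le\sum_t\mathbb EY_t\cdot\mathbb P(Y\ge w/8)\le2\kappa^2xQ.$$
The second term therefore has mean at most $4\kappa^2Q\le\kappa Q/2$. Hence $\mathbb E\,\mathbf{II}\le0$.

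*Bounding I with high probability.* Now let $\Lambda=\log(2n^2T/\delta)$. Fix an entry $a$ and a level $y=2^{-i}/n$, where $0\le i\le\lceil\log_2T\rceil$. Put $\lambda=\kappa y/M$. In a round whose matrix has $X_a\ge y$, we have $|\lambda\hat V_a^t|\le\kappa$. By (9), conditionally on the past,
$$\mathbb E\exp\big(\lambda(\hat V_a^t-\kappa|\hat V_a^t|)\big)\le1+\lambda\bar V_a^t\le e^{\lambda\bar V_a^t}.$$
The condition $X_a\ge y$ is determined before the round. So with probability at least $1-e^{-\Lambda}$, the sum of $\hat V_a^t-\kappa|\hat V_a^t|-\bar V_a^t$ over these rounds is at most $\Lambda/\lambda$. There are at most $n^2T$ pairs $(a,y)$, and so this holds for all of them with probability at least $1-\delta/2$.

Let $\underline X_a$ be the minimum of $X^b_a$ over all blocks played, and choose the level $y\in(\underline X_a/2,\underline X_a]$. Then every round is included, and
$$\Lambda/\lambda\le\Gamma/\underline X_a=\sum_bB_a^b.$$
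Hence $\sum_b\ell^b\le\sum_t\bar V^t$ entrywise, and (13) gives $\mathbf I\le\theta H+6n$.

*Bounding II with high probability.* By (12), (16) and a union bound, with probability at least $1-\delta/2$ every pair $(b,a)$ satisfies
$$Y\le6Nx+M\Lambda\le\kappa w/8.$$
In the first block $K=\Gamma$. In later blocks,
$$K=\Gamma\big(1-\underline X_a^b/\underline X_a^{b-1}\big)\le\Gamma\log\big(\underline X_a^{b-1}/\underline X_a^b\big).$$
Thus $K\le\Gamma\le w/8$ and $\sum_bK_{b,a}\le\Gamma(1+\log T)$. In particular $|Z|\le w/2$, and Lemma C.2 gives
$$\mathcal S\le(8Y^2+4K^2)/w\le\kappa Y+K/2.$$
Therefore $\mathbf{II}\le\frac32n^2\Gamma(1+\log T)$.

*Conclusion.* In expectation or with probability at least $1-\delta$, respectively, (14) and (15) give
$$\theta R(T)\le6n+n^2W_0\log T+2n^{3/2}W_1+\tfrac32n^2\Gamma(1+\log T).$$
The theorem follows from $\theta\ge1/2$, $W_0=512(1+\Lambda)/\mu^2$, $W_1=384N/\mu$ and $\Gamma=64\Lambda/\mu^2$. ∎

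## D Regret Analysis with Delays

Both $R$ and $R^+$ are subadditive over a partition of the rounds, because a sum of minima is at most the minimum of the sum.

**Proof of Theorem 5.1.** At the start of any round at most $\sigma-1$ copies are waiting, so at most $\sigma$ copies are opened. The assignment of rounds depends only on the delays. Each copy therefore plays an undelayed game on a fixed subsequence, and the copies' regrets $R_k$ are independent.

Put $C_1=3L/\eta$ and $C_0=C_1(n+\log(2n+2))$. Theorem 4.1 gives $\mathbb P(R_k>C_0+C_1z)\le e^{-z}$ for $z\ge0$. Hence $\mathbb E\exp\big((R_k-C_0)/(2C_1)\big)\le2$. By independence and Markov's inequality, with probability at least $1-\delta$,
$$\sum_kR_k\le\sigma(C_0+2C_1\log2)+2C_1\log(1/\delta).$$
Integrating the tail gives the expectation bound. ∎

**Proof of Theorem 5.2.** Every observation with $d_t\le d$ arrives before the same copy's next block begins. Each copy thus runs Algorithm 2 on a fixed sequence in which costs with $d_t>d$ are replaced by $F_t=G_t=0$. Apply Theorem 4.3 to both copies, with failure probability $\delta/2$ each. Its proof uses $T$ only as an upper bound on the number of rounds. Restoring a replaced cost adds at most $f_t(S^t)-h_t(S)\le F_t([n])+G_t([n])\le L$ to the regret against any $S$. ∎

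## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 6.1

We use modular costs $f_t(S)=z_t(S)$, with $F_t(S)=(z_t)_+(S)$ and $G_t(S)=(-z_t)_+(S)$. These are admissible for all $\alpha,\beta$ when $\|z_t\|_1\le L$. Unspecified entries are zero.

*Part 1.* Take a set of $\sigma$ rounds attaining the backlog. On these rounds, let $z_{t,1}=L$ in one instance and $z_{t,1}=-L$ in another. No feedback from these rounds arrives before the last of them is played, so the choices in them have the same law in both instances. Let $k$ be the expected number of those choices containing element 1. The two regrets are $Lk$ and $L(\beta\sigma-k)$, and the larger is at least $\beta L\sigma/2$.

*Part 2.* Let $r=\lceil1+2/(\alpha\beta)\rceil$ and $t_k=\lceil\sqrt T\rceil r^k$. For large $T$, the horizon contains $K=\Omega(\log T/\log r)$ windows $(t_k,t_{k+1}]$. Their lengths satisfy $l_k\ge2t_k/(\alpha\beta)$.

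In the base instance, $z_{t,1}=L$ throughout. Let $q_k$ be the probability that element 1 is played at least once in window $k$. The regret on this instance is at least $L\sum_kq_k$.

In instance $k$, let $z_{t,1}$ be $L$ up to time $t_k$, then $-L$ in window $k$, and zero afterwards. The observations agree with the base instance until element 1 is first played in the window, so that event again has probability $q_k$. The learner's expected cost is at least $-Lq_kl_k$. Here $1\in S_\star$, and the benchmark is $L(t_k/\alpha-\beta l_k)\le-L\beta l_k/2$.

If some $q_k\le\beta/4$, the regret on instance $k$ is at least $\beta L\sqrt T/4$. Otherwise the regret on the base instance is at least $\beta LK/4$.

*Part 3.* By scaling, take $L=2$. Let $\varepsilon=1/(8\sqrt T)$, and let $U_t$ be independent and uniform on $[0,1]$. For $s\in\{-1,0,1\}$, define a random instance by
$$z_{t,2}=-\mathbf 1(U_t\le\tfrac12),\qquad z_{t,1}+z_{t,2}=-\mathbf 1(U_t\le\tfrac12+s\varepsilon).$$
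If $s\ge0$, every $F_t$ vanishes. If $s=-1$, then $z_{t,1}\ge0$, and a minimizer contains element 1 only if all $z_{t,1}$ vanish. In each case $\sum_tF_t(S_\star)=0$, so $R_{\alpha,1}$ is the ordinary regret.

Suppose the expected regret under $s=0$ is at most $\sqrt T/8$, since otherwise we are done. Then element 2 is omitted at most $\sqrt T/4$ times in expectation. The KL divergence of one observation, from $s=0$ to $s=\pm1$, is:

- zero if element 1 is omitted;
- $-\log(1-\varepsilon)\le2\varepsilon$ if element 1 is played without element 2;
- $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ if both are played.

By the chain rule, the divergence between histories is at most $\varepsilon\sqrt T/2+4\varepsilon^2T=1/8$. By Pinsker's inequality and the triangle inequality, the histories for $s=1$ and $s=-1$ are within total variation $1/2$.

Let $T_1$ count the plays containing element 1. The expected regrets for $s=1$ and $s=-1$ are at least $\varepsilon\,\mathbb E_1[T-T_1]$ and $\varepsilon\,\mathbb E_{-1}[T_1]$. Their sum is at least $\varepsilon T/2$, so one is at least $\sqrt T/32=L\sqrt T/64$. Averaging over the $U_t$ yields a fixed sequence with this expected regret.

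*Part 4.* Let $z_{t,1}=\pm L$ with independent fair signs. The learner's expected cost is zero. The expected benchmark is $-\frac12\mathbb E|\sum_tz_{t,1}|=-\Omega(L\sqrt T)$. ∎

### E.2 Proof of Theorem 6.2

Repeating $F=0$ and $G(S)=\mathbf 1(1\in S)$ shows that $b\le1$.

For the other inequality we hide a random set, in the manner of Feige et al. (2011) and El Halabi and Jegelka (2020). Fix $p\in(0,\beta)$ and $\varepsilon>0$. Let $P$ contain each element independently with probability $p$, and put
$$\phi(A)=\big(|A\cap P|-p|A|-\varepsilon n\big)_+,$$
$$F(A)=|A|-(1-\alpha)\phi(A),\qquad G(A)=|A|+(1/\beta-1)\phi(A).$$
For $i\in P$, all marginals of $F$ lie in $[\alpha,1]$ and all marginals of $G$ lie in $[1,1/\beta]$. For $i\notin P$, they lie in $[1,1/\alpha]$ and $[\beta,1]$, respectively. The pair is therefore admissible with $L=n(1/\alpha+1/\beta)$.

Repeat this pair for $T=\operatorname{poly}(n)$ rounds, with $T$ large enough that the regret term is $o(nT)$. Couple the run with a run on $F(A)=G(A)=|A|$ that uses the same $L$ and the same random bits. The sets queried or played in the latter run are independent of $P$. By Hoeffding's inequality, each has $\phi>0$ with probability at most $e^{-2\varepsilon^2n}$.

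With probability $1-o(1)$ the runs thus coincide and every played set has cost zero. The learner's expected total cost is therefore at least $-o(nT)$. The guarantee with $S=P$ now gives
$$-o(n)\le\mathbb E\big[aF(P)-bG(P)\big]=(a-b)pn-\big(a(1-\alpha)+b(1/\beta-1)\big)\mathbb E\phi(P).$$
Since $\mathbb E\phi(P)\ge(p(1-p)-\varepsilon)n$, letting $n\to\infty$ and then $\varepsilon\to0$ yields
$$a-b\ge(1-p)\big(a(1-\alpha)+b(1/\beta-1)\big).$$
Letting $p\to0$ gives $a\alpha\ge b/\beta$.

Finally, $aF_t-bG_t\ge b\,h_t/\beta$ pointwise. As $b\le1$ and $H\le0$, the learner's benchmark is at least $bH/\beta\ge H/\beta$. ∎
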